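# A Short Proof of GCV Optimality for Bounded Orthonormal Series in Additive Stochastic Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gao, Tong and Wolff (2002) stated that generalized cross-validation selects the truncation parameters of an additive series estimator optimally, and gave a rate for the loss. We give a short, complete proof of both assertions. We assume a stationary mixing process with $\sum\alpha(l)^{1/2}<\infty$, conditionally homoscedastic martingale difference errors with four moments, a uniformly bounded orthonormal system with mean squared error $O(u^{-4})$ after $u$ terms, and search ranges between powers of $T$ below $T^{1/4}$. One counterexample shows that boundedness after normalization, which is implicit in their paper, cannot be dropped. Another shows that their further rate, for the truncation parameters themselves, is false. Under their exact-order bias condition we prove consistency of these parameters instead.

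*Key words and phrases:* Additive model, asymptotic optimality, generalized cross-validation, maximal inequality, mixing, orthogonal series.

## 1. Introduction

The optimality of data-driven choices of model size goes back to Shibata (1981) and Li (1987), who treated fixed designs with independent errors. Their arguments do not apply directly to time series, where the least squares projection depends on the errors. For linear autoregression, see Shibata (1980), Ing and Wei (2005) and Jirak and Köstenberger (2024). For series estimation in nonlinear time series, see Gao (1998) and Gao (2007, §2.2).

Gao, Tong and Wolff (2002), henceforth GTW, studied the model
$$Y_t=\sum_{i=1}^p g_i(X_{ti})+e_t,\qquad t=1,\dots,T,\tag{1.1}$$
in which the regressors may be lagged responses. Their main result, Theorem 2.2, makes three assertions about generalized cross-validation (GCV):

- (a) the ratio of the selected loss to the smallest loss tends to one;
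- (b) this ratio is $1+o_p(T^{-\tau})$ for a specified $\tau>0$ (their (2.11));
- (c) the ratio of each selected truncation parameter to the loss-minimizing one is also $1+o_p(T^{-\tau})$ (their (2.12)).

Their proof is an outline. It assumes moments of all orders and geometric mixing, and rests on a decoupling inequality for products of arbitrarily many kernel factors. The details are deferred to a technical report, which we have not seen. We know of no simpler proof in the literature.

We prove (a) and (b), with weaker moment and mixing conditions and at least the stated rate. Remark 2.1 explains how GTW's hypotheses, with the normalization that they leave implicit, imply ours. Assertion (c) cannot be proved, because it is false for every $\tau>0$. Under GTW's bias condition we prove it with $o_p(1)$ in place of the rate.

The proof of (a) and (b) has two ideas. First, with $T^{1/4}$ terms per component, the approximation error has bounded Euclidean norm and the Gram matrix is within $O_p(T^{-1/4})$ of the identity. Both the loss and the criterion then reduce to $p$ pairs of ordinary partial sums. Second, the terms of these sums are almost uncorrelated, by one application of a covariance inequality. A second-moment maximal inequality therefore handles all truncation points at once. No high moments, blocking or union bound over models is needed.

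Several ingredients are borrowed. Comparing the loss and the criterion with a deterministic risk is the scheme of Shibata and Li. The Gram matrix bound is standard (Newey (1997)). The ordering of nested models is exploited, for independent errors, by Kneip (1994) and Peng, Li and Yang (2023). Lemma A.1 is the dyadic argument of Rademacher (1922) and Menchoff (1923) in the weighted form of Hájek and Rényi (1955); see also Fazekas and Klesov (2001). In density estimation, Maillard (2021) notes that non-monotone coefficients can make a selector jump between separated regions, which is the mechanism of Example 3.1.

Section 2 states the results, Section 3 presents the counterexamples, and the Appendix contains the proofs.

## 2. The Selection Procedure and Its Optimality

For $h=(h_1,\dots,h_p)$, let $M=M(h)=\sum_i h_i$. Let $P=P(h)$ be the orthogonal projection of $\mathbb R^T$ onto the span of the vectors $(f_{ij}(X_{ti}))_{t\le T}$, $j\le h_i$, $i\le p$, where the $f_{ij}$ are given functions. Write (1.1) as $Y=G+e$, and put
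$$\hat D(h)=\frac{\|PY-G\|^2}{T},\qquad \hat\sigma^2(h)=\frac{\|Y-PY\|^2}{T},\qquad GCV(h)=\frac{\hat\sigma^2(h)}{(1-M/T)^2}.$$
The search set is $H_T=\prod_iH_{iT}$. Here $H_{iT}$ consists of the integers from $p_{iT}=[a_iT^{d_i}]$ to $q_{iT}=[b_iT^{c_i}]$, with $a_i,b_i>0$ and $0<d_i<c_i<1/4$.

**Assumption 2.1.** The process $(X_t,Y_t)$ is strictly stationary and $\alpha$-mixing, with $\sum_l\alpha(l)^{1/2}<\infty$. Given $X_1,\dots,X_t,Y_1,\dots,Y_{t-1}$, the error $e_t$ has mean $0$ and constant variance $\sigma^2>0$. Also $Ee_1^4<\infty$.

**Assumption 2.2.** Let $c_{ij}^2=Ef_{ij}(X_{1i})^2>0$ and $\phi_{ij}=f_{ij}/c_{ij}$. The variables $\phi_{ij}(X_{1i})$, $i\le p$, $j\ge1$, are orthonormal and uniformly bounded.

For square-integrable $g_i(X_{1i})$, define
$$\beta_{ij}=E\{g_i(X_{1i})\phi_{ij}(X_{1i})\},\qquad \Delta_i(u)=E\Big\{g_i(X_{1i})-\sum_{j\le u}\beta_{ij}\phi_{ij}(X_{1i})\Big\}^2.$$

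**Assumption 2.3.** For each $i$, as $u\to\infty$:

(i) $\Delta_i(u)=O(u^{-4})$;

(ii) $\Delta_i(u)\sim C_iu^{-2(m_i+1)}$ for some $C_i>0$ and $m_i\ge1$.

**Remark 2.1.** These conditions follow from those of GTW, read as follows.

(i) Their Assumptions 2.1 and 2.4 give our Assumption 2.1. Their $\sigma$-fields omit $X_1$, but a time shift restores it. If $\sigma=0$, then $GCV=\hat D/(1-M/T)^2$, and (a) and (b) are trivial.

(ii) Their Assumption 2.3 gives our Assumption 2.2 provided $\inf c_{ij}>0$. They do not print this proviso, but use it in their Lemma A.2 to bound the kernel by a multiple of $M$. Without it, (a) is false (Example 3.2).

(iii) Their uniform approximation bound (2.5) holds on the set where $g_i$ is defined (their Remark 2.1(v)), which we take to contain $X_{ti}$. Fourier partial sums are best in $L^2$, and every large $u$ belongs to some $H_{iT}$. Hence $\Delta_i(u)=O(u^{-2(m_i+1)})$ with $m_i\ge1$, which gives Assumption 2.3(i). Their condition $c_i<1/\{2(m_i+1)\}$ gives $c_i<1/4$.

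(iv) Their (2.6) is Assumption 2.3(ii) when their coefficients $\theta_{ij}$ are the Fourier coefficients. Their (2.5) forces this if $\theta_{ij}$ does not depend on $h_i$. This identification is not needed for (a) or (b).

**Definition 2.1.** Let $\hat h_G$ and $\hat h_D$ be any minimizers over $H_T$ of $GCV$ and $\hat D$, respectively. Put
$$R_i(u)=\sigma^2u+T\Delta_i(u),\qquad R(h)=\sum_iR_i(h_i),$$
$$\rho_T=\min_{H_T}R,\qquad \delta_T=T^{-1/4}+\rho_T^{-1/2}\log T.$$

**Theorem 2.1.** *Under Assumptions 2.1, 2.2 and 2.3(i), uniformly over $h\in H_T$,*
$$T\hat D(h)=R(h)\{1+O_p(\delta_T)\},\tag{2.1}$$
$$T\,GCV(h)=\|e\|^2+R(h)\{1+O_p(\delta_T)\}.\tag{2.2}$$

**Theorem 2.2.** (i) *Under Assumptions 2.1, 2.2 and 2.3(i),*
$$\frac{\hat D(\hat h_G)}{\hat D(\hat h_D)}-1=O_p(\delta_T).\tag{2.3}$$
*In particular, the left side is $o_p(T^{-\tau})$ for every $\tau<\frac12\max_id_i$.*

(ii) *If Assumption 2.3(ii) also holds, then $\sum_i|\hat h_{iG}/\hat h_{iD}-1|\to_p0$.*

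**Theorem 2.3.** *Under Assumptions 2.1, 2.2 and 2.3(i), $\sqrt T\{\hat\sigma^2(\hat h_G)-\sigma^2\}$ converges in law to $N(0,\operatorname{var}(e_1^2))$ if and only if $\rho_T=o(\sqrt T)$.*

**Remark 2.2.** GTW take $\tau<\min(\frac12\min_id_i,\ \frac12-2\max_ic_i)$, so Theorem 2.2(i) contains (a) and (b). It does not need the exact-order bias condition under which they state (b). With the identification in Remark 2.1(iv), (2.1) gives their Theorem 2.1.

**Remark 2.3.** The condition $\rho_T=o(\sqrt T)$ is missing from GTW's Theorem 2.3. Under their hypotheses it holds if every $c_i>1/\{4(m_i+1)\}$, as one sees by taking $h_i=q_{iT}$. This covers the case they intend, in which $H_{iT}$ reaches the order $T^{1/(2m_i+3)}$.

## 3. Examples

In both examples $p=1$, and we drop the subscript $i$. The claims are proved in Section A.3.

**Example 3.1 (assertion (c) is false).** Let the $X_t$ be i.i.d. uniform on $[0,2\pi]$, and let the $e_t$ be i.i.d. $N(0,1)$ and independent of them. Fix an integer $\kappa\ge5$. Put $f_{l^\kappa}(x)=\sqrt2\cos lx$ for $l\ge1$, and assign $\sqrt2\sin x,\sqrt2\sin2x,\dots$ to the remaining indices in order.

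By Rudin (1959), there are signs $\varepsilon_l$ such that $|\sum_{l\le L}\varepsilon_l\exp(\mathrm{i}lx)|\le C\sqrt L$ for all $L$ and $x$. Define
$$g(x)=\sqrt2\sum_{l\ge2}\varepsilon_l\gamma_l\cos lx,\qquad \gamma_l=\{(l-1)^{-4\kappa}-l^{-4\kappa}\}^{1/2},$$
and take $d=1/6$ and $c=2/9$. All of GTW's assumptions hold with $m=1$, as do ours. Yet, along a sequence of sample sizes,
$$\liminf\ \Pr\big\{\hat h_G/\hat h_D-1\ge T^{-1/(5\kappa)}\big\}\ge1/4.\tag{3.1}$$
GTW allow any $\tau<1/18$ here, so $\kappa=5$ already contradicts (c). Since $\kappa$ is arbitrary, no polynomial rate can be added to Theorem 2.2(ii).

**Example 3.2 (the normalization is needed).** Let $g=0$. Let the $e_t$, $t\in\mathbb Z$, be i.i.d., equal to $3$ with probability $0.1$ and to $-1/3$ otherwise. Cut time into runs, each ending at a time when $e_t=3$. Give the runs independent labels, with the probability of label $j\ge1$ proportional to $j^{-2}$.

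Let $\Lambda_t$ be the label of the run containing $t$, let $N_t\ge1$ be the position of $t$ in that run, and let the $s_t$ be independent random signs. Define
$$X_t=s_t2^{-\Lambda_t}(1+2^{-N_t}),\qquad f_j(X_t)=s_t\,1\{\Lambda_t=j\}\,2^{\min(N_t-j,\,0)}.$$
GTW's printed hypotheses for (a) hold, but $\inf_j Ef_j(X_1)^2=0$, and $\hat D(\hat h_G)/\hat D(\hat h_D)\to_p\infty$.

## Appendix

### A.1. Technical lemmas

Constants $C$ do not depend on $T$ or on any running index. Matrix norms are operator norms, and subscripts denote subvectors and submatrices.

Let $n=\lceil T^{1/4}\rceil$, so that $q_{iT}\le n$ for large $T$. Let $K=\{(i,j):i\le p,\ j\le n\}$, and write $\phi_{tk}=\phi_{ij}(X_{ti})$ for $k=(i,j)$. Define
$$\Phi=T^{-1/2}(\phi_{tk})_{t\le T,\,k\in K},\qquad V=\Phi^\top\Phi,\qquad Z=\Phi^\top e,$$
$$\mu=\sqrt T(\beta_k)_{k\in K},\qquad w=G-\Phi\mu.$$

Mixing enters through one standard inequality (Hall and Heyde (1980, Corollary A.1)). If $U$ is a function of $(X_t,Y_t)$ with $|U|\le1$, and $W$ is a function of the observations up to time $t-l$, then
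$$|\operatorname{cov}(U,W)|\le6\,\alpha(l)^{1/2}(EW^2)^{1/2}.\tag{A.1}$$

**Lemma A.1.** *Let $v_j\ge0$, and suppose that $E(\sum_{j\in J}W_j)^2\le\sum_{j\in J}v_j$ for every interval $J\subset\{1,\dots,n\}$. Then, for $x>0$,*
$$E\max_{u\le n}\Big(\frac{W_1+\dots+W_u}{x+v_1+\dots+v_u}\Big)^2\le\frac{(1+\log_2n)^2}{x}.$$

**Proof.** Put $x_u=x+v_1+\dots+v_u$ and $\ell=1+\log_2n$. Each set $\{1,\dots,u\}$ is a disjoint union of at most $\ell$ dyadic intervals. By Cauchy–Schwarz, the maximum is at most
$$\ell\sum_J\Big(\sum_{j\in J}W_j\Big)^2\Big/x_{\max J}^2,$$
where $J$ runs over the dyadic intervals in $\{1,\dots,n\}$. Each $j$ lies in at most $\ell$ of these. The expectation is therefore at most $\ell^2\sum_jv_j/x_j^2\le\ell^2\sum_j(1/x_{j-1}-1/x_j)\le\ell^2/x$. ∎

**Lemma A.2.** *Under Assumptions 2.1 and 2.2, for $k,l\in K$ and $J\subset K$,*
$$E(V_{kl}-I_{kl})^2\le \frac CT,\qquad EZ_kZ_l=\sigma^2I_{kl},\qquad E\Big\{\sum_{k\in J}(Z_k^2-\sigma^2)\Big\}^2\le C|J|.$$

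**Proof.** The entry $V_{kl}-I_{kl}$ is an average of bounded, centred terms whose covariances are summable by (A.1). This gives the first claim. The second follows from the orthogonality of martingale differences.

For the third, put $S_{tk}=\sum_{s\le t}\phi_{sk}e_s$, so that $ES_{tk}^2=\sigma^2t$. Expanding the square gives $Z_k^2-\sigma^2=U_k+U_k'$, where
$$U_k=\frac2T\sum_te_t\phi_{tk}S_{t-1,k},\qquad U_k'=\sigma^2(V_{kk}-1)+\frac1T\sum_t\phi_{tk}^2(e_t^2-\sigma^2).$$
Both sums over $t$ are martingales. Hence $E(U_k')^2\le C/T$ and
$$EU_kU_l=\frac{4\sigma^2}{T^2}\sum_tE(\phi_{tk}\phi_{tl}S_{t-1,k}S_{t-1,l}).$$
This is at most $C$ when $k=l$. When $k\ne l$, write $S_{t-1,k}S_{t-1,l}=\sum_{s<t}\Gamma_s$, where
$$\Gamma_s=e_s(\phi_{sk}S_{s-1,l}+\phi_{sl}S_{s-1,k})+e_s^2\phi_{sk}\phi_{sl},\qquad E\Gamma_s^2\le CT.$$
Since $E\phi_{tk}\phi_{tl}=0$, (A.1) gives $|E(\phi_{tk}\phi_{tl}\Gamma_s)|\le C\alpha(t-s)^{1/2}\sqrt T$. Summing over $s$ and $t$ yields $|EU_kU_l|\le CT^{-1/2}$. The required moment is thus at most $C(|J|+|J|^2T^{-1/2})$, and $|J|\le pn=O(T^{1/4})$. ∎

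### A.2. Proofs of Theorems 2.1–2.3

All $O_p$ and $o_p$ bounds are uniform in the truncation parameters.

#### A.2.1. Proof of Theorem 2.1

Assumption 2.3(i) gives $g_i=\sum_j\beta_{ij}\phi_{ij}$ in $L^2$, and so $\Delta_i(u)=\sum_{j>u}\beta_{ij}^2$. Therefore $E\|w\|^2=T\sum_i\Delta_i(n)=O(1)$ and $E(e^\top w)^2=\sigma^2E\|w\|^2=O(1)$. By Lemma A.2, the squared entries of $V-I$ have expected sum $O(n^2/T)$. Thus
$$\|V-I\|=O_p(T^{-1/4}),\qquad \|w\|+|e^\top w|=O_p(1).\tag{A.2}$$
We work on the event $\|V-I\|\le1/2$, whose probability tends to one.

Fix $i$. By Lemma A.2, Lemma A.1 applies to $Z_{ij}^2-\sigma^2$ with $v_j=C$. It also applies to $\mu_{ij}Z_{ij}$, taken in reverse order, with $v_j=\sigma^2\mu_{ij}^2$. For any nonrandom $x=x_T>0$ we obtain, uniformly in $u\le n$,
$$\Big|\sum_{j\le u}(Z_{ij}^2-\sigma^2)\Big|+\Big|\sum_{u<j\le n}\mu_{ij}Z_{ij}\Big|=O_p(x^{-1/2}\log T)\{x+R_i(u)\}.\tag{A.3}$$
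Let $A=\{(i,j):j\le h_i\}$, $B=K\setminus A$ and $R=R(h)$. Taking $x=\rho_T\le R$ and summing over $i$ gives
$$\|Z_A\|^2=\sigma^2M+O_p(\delta_TR),\qquad \mu_B^\top Z_B=O_p(\delta_TR).\tag{A.4}$$

Put $r=\Phi_B\mu_B+w$. Note that $P=\Phi_AV_{AA}^{-1}\Phi_A^\top$, that $\|V_{AB}\|\le\|V-I\|$, and that $\|\mu_B\|^2=R-\sigma^2M+O(1)$. Also $1+\sqrt R+T^{-1/4}R=O(\delta_TR)$. Hence (A.2) and (A.4) give
$$\begin{aligned}
\|Pe\|^2&=Z_A^\top V_{AA}^{-1}Z_A=\sigma^2M+O_p(\delta_TR),\\
\|r\|^2&=\mu_B^\top V_{BB}\mu_B+O_p(\sqrt R)=R-\sigma^2M+O_p(\delta_TR),\\
e^\top r&=\mu_B^\top Z_B+e^\top w=O_p(\delta_TR),\\
\|Pr\|&\le\|V_{AA}^{-1/2}V_{AB}\mu_B\|+\|w\|=O_p(\delta_T\sqrt R).
\end{aligned}\tag{A.5}$$
Since $(I-P)G=(I-P)r$, it follows that
$$T\hat D(h)=\|Pe\|^2+\|r\|^2-\|Pr\|^2=R+O_p(\delta_TR),\tag{A.6}$$
$$\begin{aligned}T\hat\sigma^2(h)&=\|e\|^2+2e^\top r+\|r\|^2-\|Pe+Pr\|^2\\&=\|e\|^2+R-2\sigma^2M+O_p(\delta_TR).\end{aligned}\tag{A.7}$$
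Equation (A.6) is (2.1).

By (A.7), $T\hat\sigma^2(h)=T\sigma^2+O_p(\sqrt T+R)$. Moreover $(1-M/T)^{-2}=1+2M/T+O(M^2/T^2)$, with $M\le R/\sigma^2$ and $M=O(T^{1/4})$. Therefore
$$T\,GCV(h)=T\hat\sigma^2(h)+2\sigma^2M+O_p(T^{-1/2}R).\tag{A.8}$$
Together with (A.7), this proves (2.2). ∎

#### A.2.2. Proof of Theorem 2.2

**Part (i).** We have $\rho_T\ge\sigma^2\max_ip_{iT}$, so $\delta_T=O(T^{-\max_id_i/2}\log T)$. Compare $\hat h_G$ and $\hat h_D$ with a minimizer of $R$, using (2.2) and (2.1) respectively. This gives
$$R(\hat h)=\rho_T\{1+O_p(\delta_T)\}\qquad\text{for }\hat h=\hat h_G\text{ and }\hat h=\hat h_D.\tag{A.9}$$
Substitution in (2.1) proves (2.3). ∎

The proof of GTW's assertions (a) and (b) is now complete. The rest of the Appendix concerns the replacement for (c), the variance estimator and the examples.

**Part (ii).** The $R_i$ may have different orders, so we vary one coordinate at a time. Let $h,h'\in H_T$ differ only in that $h_i=u<u'=h_i'$. Let $A,B,P,r$ refer to $h$, and put
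$$J=\{(i,j):u<j\le u'\},\qquad Q=P(h')-P,\qquad \Sigma=R_i(u)+R_i(u').$$
Then $Q$ projects onto the columns of $\Psi=(I-P)\Phi_J$. By (A.2),
$$\Psi^\top\Psi=V_{JJ}-V_{JA}V_{AA}^{-1}V_{AJ}=I+o_p(1).$$
So $\|Qy\|^2=\{1+o_p(1)\}\|\Psi^\top y\|^2$ uniformly in $y$. Since $\|Z\|=O_p(T^{1/8})$ and $\|\mu\|=O(\sqrt T)$, (A.2) also gives
$$\Psi^\top e=Z_J-V_{JA}V_{AA}^{-1}Z_A=Z_J+o_p(1),$$
$$\Psi^\top G=V_{JB}\mu_B-V_{JA}V_{AA}^{-1}V_{AB}\mu_B+\Psi^\top w=\mu_J+(V-I)_{JB}\mu_B+O_p(1).$$

To bound the middle term, let $\eta_k=\sum_l|V_{kl}-I_{kl}||\mu_l|$, where $l$ runs over the pairs $(i',j)\in K$ with $j>p_{i'T}$. Cauchy–Schwarz on dyadic blocks gives $\sum_{j>v}|\beta_{i'j}|\le Cv^{-3/2}$. By Lemma A.2 and Minkowski's inequality, $E\eta_k^2\le CT^{-3\min_{i'}d_{i'}}$. Consequently
$$\|(V-I)_{JB}\mu_B\|^2\le u'\sum_{j\le n}\eta_{ij}^2/j=o_p(\Sigma).$$
Next, (A.3) with $x=p_{iT}$ gives $\|Z_J\|^2=\sigma^2|J|+o_p(\Sigma)$ and $\mu_J^\top Z_J=o_p(\Sigma)$. Thus, up to errors $o_p(\Sigma)$,
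$$\|Qe\|^2=\sigma^2|J|,\qquad\|QG\|^2=\|\mu_J\|^2,\qquad\|QY\|^2=\sigma^2|J|+\|\mu_J\|^2.$$

By (A.7), $\hat\sigma^2(h')=\sigma^2+o_p(1)$. Hence
$$T\{\hat D(h')-\hat D(h)\}=\|Qe\|^2-\|QG\|^2,$$
$$T\{GCV(h')-GCV(h)\}=\{2\sigma^2+o_p(1)\}|J|-\{1+o(1)\}\|QY\|^2.$$
Both differences equal $\sigma^2|J|-\|\mu_J\|^2+o_p(\Sigma)=R_i(u')-R_i(u)+o_p(\Sigma)$. Let $\hat h$ be $\hat h_G$ or $\hat h_D$, and compare it with the vector obtained by replacing $\hat h_i$ with a minimizer of $R_i$. We conclude that $R_i(\hat h_i)/\min_{H_{iT}}R_i\to_p1$.

Under Assumption 2.3(ii), $R_i(u)\sim\psi(\log u)$ uniformly on $H_{iT}$, where
$$\psi(y)=\sigma^2\exp(y)+TC_i\exp\{-2(m_i+1)y\}.$$
Let $y_*$ minimize $\psi$ on $[\log p_{iT},\log q_{iT}]$. Rounding $\exp(y_*)$ changes $\psi$ by a factor $1+o(1)$, so $\psi(\log\hat h_i)/\psi(y_*)\to_p1$. On that interval $\psi''\ge\psi\ge\psi(y_*)$, which gives $\psi(y)\ge\psi(y_*)\{1+(y-y_*)^2/2\}$. Hence $\log\hat h_i-y_*\to_p0$ for both selectors. ∎

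#### A.2.3. Proof of Theorem 2.3

By (A.7) and (A.9),
$$\sqrt T\{\hat\sigma^2(\hat h_G)-\sigma^2\}=T^{-1/2}\sum_t(e_t^2-\sigma^2)+\{1+o_p(1)\}\rho_T/\sqrt T+o(1).$$
The summands are stationary, ergodic, square-integrable martingale differences. The first term therefore tends in law to $N(0,\operatorname{var}(e_1^2))$ (Billingsley (1961)). The left side has the same limit exactly when $\rho_T/\sqrt T\to0$. ∎

### A.3. Proofs for the examples

#### A.3.1. Example 3.1

*The hypotheses.* The $\gamma_l$ decrease and have order $l^{-2\kappa-1/2}$, so $g$ is twice continuously differentiable. For $L^\kappa\le u<(L+1)^\kappa$ we have $\Delta(u)=L^{-4\kappa}\sim u^{-4}$. Summation by parts with Rudin's bound shows that the uniform approximation error is $O(L^{-2\kappa})=O(u^{-2})$. The $f_j$ are bounded, centred, orthonormal and analytic, so the design has full rank almost surely. The moment and dependence conditions are clear.

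*Two competing minima.* Put $k=L^\kappa$, $k'=(L+1)^\kappa$ and $N=k'-k$. Take $T=\lceil N/\gamma_{L+1}^2\rceil$ and let $L\to\infty$. Then $T\sim k^5/4$ and $\mu_{k'}^2=N+o(1)$.

Let $\psi(y)=y+Ty^{-4}$. For $l^\kappa\le h<(l+1)^\kappa$ we have $R(h)=\psi(l^\kappa)+h-l^\kappa$. The function $\psi$ is convex, $\psi(k')=\psi(k)+o(1)$, and $\psi''$ has exact order $1/k$ on $[(L-1)^\kappa,(L+2)^\kappa]$. Therefore $R(h)-\rho_T\ge N^2/(Ck)$ outside the windows
$$W=[k,k+N/3],\qquad W'=[k',k'+N/3].$$
Here $N^2/k\ge k^{3/5}$, whereas (A.9) gives $R(\hat h)-\rho_T=O_p(\sqrt k\log T)$. Both selectors thus lie in $W\cup W'$ with probability tending to one.

*Expansion on the windows.* There $R=O(T^{1/5})$, so $T^{-1/4}R\to0$. By independence, $E\|\Phi^\top w\|^2\le2n\Delta(n)=O(T^{-3/4})$. The quantities in (A.5) now satisfy
$$\|Pe\|^2=\|Z_A\|^2+o_p(1),\qquad \|r\|^2=\|\mu_B\|^2+\|w\|^2+o_p(1),\qquad \|Pr\|=O_p(T^{-1/4}\sqrt R).$$
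The vector $\xi=V^{-1/2}Z$ is standard normal, and $\|Z-\xi\|=O_p(T^{-1/8})=o_p(R^{-1/2})$. The identities in (A.6) and (A.7), with (A.8), give
$$T\hat D(h)=\|w\|^2+\|\xi_A\|^2+\|\mu_B\|^2+o_p(1),$$
$$T\,GCV(h)=\|e+w\|^2+2h-\|\xi_A\|^2+\|\mu_B\|^2+2\mu_B^\top\xi_B+o_p(1).$$

*The selectors disagree.* Let $\chi=\sum_{k<j\le k'}(\xi_j^2-1)$. The only nonzero $\mu_j$ with $k<j\le k'+N/3$ is $\mu_{k'}$. Hence
$$T\{\hat D(h)-\hat D(k)\}\ge\chi+o_p(1),\qquad h\in W',$$
$$T\{GCV(h)-GCV(k')\}=\chi+2\mu_{k'}\xi_{k'}+\sum_{k<j\le h}(2-\xi_j^2)+o_p(1),\qquad h\in W.$$
The last sum is a random walk with positive drift, so its minimum is $O_p(1)$.

By symmetry and the central limit theorem, the event $\{\chi>N^{1/4},\ \mu_{k'}\xi_{k'}>0\}$ has probability tending to $1/4$. On this event, apart from a set of vanishing probability, both differences are positive throughout their windows. Then $\hat h_D\in W$ and $\hat h_G\in W'$, so
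$$\hat h_G/\hat h_D-1\ge\frac{2N}{3k'}\sim\frac{2\kappa}{3L}.$$
Since $T^{-1/(5\kappa)}\sim4^{1/(5\kappa)}/L$, this proves (3.1). ∎

#### A.3.2. Example 3.2

*The hypotheses.* The process is stationary and regenerates after each value $e_t=3$, so it is geometrically mixing. The error $e_t$ is bounded, has mean $0$ and variance $1$, and is independent of $X_1,\dots,X_t,Y_1,\dots,Y_{t-1}$. The approximation error is zero.

Each $f_j$ is locally constant on the closed support of $X_t$, and so extends to a continuous function bounded by $1$. The variables $f_j(X_t)$ are orthogonal because the labels are disjoint, and serially uncorrelated because of the signs. A given label $j\le q_T$ is absent from the sample with probability at most $\exp(-\sqrt T/C)$. By Borel–Cantelli, the design has full rank for all large $T$, almost surely.

*Failure of optimality.* The columns of the design are orthogonal. Hence
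$$T\hat D(h)=\|e\|^2-T\hat\sigma^2(h)=\sum_{j\le h}\zeta_j^2,\qquad \zeta_j=\frac{\sum_tf_j(X_t)e_t}{\{\sum_tf_j(X_t)^2\}^{1/2}}.$$
Condition on the errors and labels. The $\zeta_j$ are then independent, with $E\zeta_j^2\le9$ and $E\zeta_j^4\le243$.

With probability tending to one, $\max_{t\le T}N_t\le p_T$. On that event, for $p_T\le j\le q_T$, the last term of each completed run with label $j$ supplies at least $3/4$ of that run's contribution to $\sum_tf_j(X_t)^2$, and it has $e_t^2=9$. Thus $E\zeta_j^2\ge27/4$, except possibly for the label of the run in progress at time $T$. By Chebyshev's inequality, $T\hat D(q_T)\ge6q_T$ with probability tending to one.

Also with probability tending to one,
$$T\hat\sigma^2(\hat h_G)\le T\,GCV(\hat h_G)\le T\,GCV(q_T)\le T\hat\sigma^2(q_T)+3q_T.$$
So $T\hat D(\hat h_G)\ge3q_T$, while $T\hat D(\hat h_D)\le T\hat D(p_T)=O_p(p_T)=o_p(q_T)$. ∎

## References

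Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* **12**, 788–792.

Fazekas, I. and Klesov, O. (2001). A general approach to the strong law of large numbers. *Theory Probab. Appl.* **45**, 436–449.

Gao, J. (1998). Semiparametric regression smoothing of nonlinear time series. *Scand. J. Statist.* **25**, 521–539.

Gao, J. (2007). *Nonlinear Time Series: Semiparametric and Nonparametric Methods*. Chapman and Hall/CRC.

Gao, J., Tong, H. and Wolff, R. (2002). Adaptive orthogonal series estimation in additive stochastic regression models. *Statist. Sinica* **12**, 409–428.

Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.* **6**, 281–283.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* **33**, 2423–2474.

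Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835–866.

Li, K. C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958–975.

Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Menchoff, D. (1923). Sur les séries de fonctions orthogonales. *Fund. Math.* **4**, 82–105.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* **79**, 147–168.

Peng, J., Li, Y. and Yang, Y. (2023). On optimality of Mallows model averaging. arXiv:2309.13239.

Rademacher, H. (1922). Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Math. Ann.* **87**, 112–138.

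Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10**, 855–859.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* **8**, 147–164.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* **68**, 45–54.
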